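# The Number of Bits Needed to Estimate Causal Effects on Spending Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) measure the impact of credit lines by a causal effect map. Their estimators use the whole spending distribution of each consumer, because a scalar such as average spending hides its shape. We ask how much of each distribution the map actually needs. Suppose that each of $N$ spending distributions is summarized by $b$ bits. We prove that the smallest worst-case mean squared error with which the full-data estimator can be recovered has order
$$N^{-1}\big(2^{-b}\log^2N+b^{-2}\big)$$
for every $b$, and we find the exact constant of the first term. One yes/no answer per consumer therefore estimates the entire map at the optimal rate $\log N/\sqrt N$. The root-$N$ rate is attainable if and only if $b\ge 2\log_2\log N-O(1)$, and any diverging number of further bits reproduces the double machine learning estimator to first order. The logarithm comes from price gaps within a consumer's orders. For spending densities bounded below, one bit gives the root-$N$ rate.

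## 1 Introduction

A platform that raises a credit line wants to know how purchases will change. Li et al. (2024) describe each consumer by a ***spending distribution***, the distribution of the amounts of that consumer's orders. They compare the Wasserstein barycenters of these distributions under different credit lines and find that the upper quantiles respond most.

Their motivating example has two consumers. After an increase in credit, A spends more on every order, whereas B keeps the cheap orders and adds luxuries. The two averages agree, so the average cannot tell the responses apart. The authors accordingly retain a whole quantile function for everyone.

The target, however, is an average over consumers. A summary can be nearly useless for describing one person and still be adequate for a population. This matters when order histories stay with a merchant or on a device and only short reports reach the analyst. We ask: *can one number per consumer recover the causal effect map?* It can, provided that the summary is randomized. This leads to a sharper question: *how many bits of each spending distribution does the map need?*

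Our contributions are as follows.

- We determine the cost of keeping $b$ bits per consumer, up to constant factors for every $b$ and $N$, and with the exact constant of its logarithmic term. The upper bound uses questions drawn in advance. The lower bounds allow each question to depend on all earlier answers.
- We identify two sources of this cost. Locating price gaps, such as that between B's necessities and luxuries, costs $2^{-b}\log^2N$. Describing the rest of the curve costs $b^{-2}$.
- We give a double machine learning (DML) estimator that uses slightly more than $2\log_2\log N$ bits per consumer and has the same Gaussian limit as the full-data estimator.

## 2 Related Work

Lin et al. (2023) introduced the causal effect map and its doubly robust estimator. Li et al. (2024) treat several credit levels, and Leung et al. (2025) treat continuous ones. All three estimate a quantile function for each unit.

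Another line of work limits the number of raw observations per unit. Peng et al. (2026) show that a bounded number does not identify the barycenter. Bourarach et al. (2026) obtain the minimax rates: for unrestricted distributions, root-$N$ estimation requires on the order of $N^2/\log N$ draws per unit. Our constraint is different, since a report may depend on the unit's whole distribution. Proposition 1 below is a probabilistic reading of the representation in Theorem 4.1 of Peng et al.

Estimation from short messages has been studied for vector means (Suresh et al., 2017) and for distributions and densities (Barnes et al., 2020; Acharya et al., 2021). The closest result is that of Liu et al. (2026). For a scalar observed under local differential privacy, they show that the minimax integrated squared error for its distribution function has order $\log^2N/N$. A squared logarithm also occurs in the range queries of Cormode et al. (2019). Ours has the same origin, the division of respondents among logarithmically many scales, and we do not claim that phenomenon as new. To our knowledge, the two-term law for distribution-valued outcomes, its exact constant, its dependence on price gaps and the bit thresholds have not appeared before.

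We borrow several tools: local hashing (Wang et al., 2017), randomly shifted grids (Rahimi and Recht, 2007), random half-space questions (Duchi et al., 2018), and the combination of a Fisher information bound with the van Trees inequality (Barnes et al., 2020). The term $b^{-2}$ reflects the metric entropy of monotone functions (Birman and Solomjak, 1967). An ordinary covering does not attain it, because rounding bias does not average out over consumers.

## 3 Causal Inference Framework

There are $N$ independent and identically distributed units $(D_s,\mathbf X_s,\mathcal Y_s)$. The treatment $D$ lies in $\{d^1,\dots,d^r\}$, $\mathbf X$ contains the covariates, and $\mathcal Y$ is the distribution function of the unit's order amounts. Amounts lie in a bounded interval, rescaled to $[0,1]$. We write $Q=\mathcal Y^{-1}$ for the quantile function, and $\mathcal Y(d)$, $Q(d)$ for the potential outcomes. The norm $\|\cdot\|$ is that of $L^2(0,1)$, which gives the 2-Wasserstein distance on quantile functions. Logarithms are natural unless marked.

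### 3.1 Causal Assumptions

We assume (1) *Consistency*, $\mathcal Y=\mathcal Y(D)$; (2) *Ignorability*, $\mathcal Y(d)\perp\!\!\!\perp D\mid\mathbf X$; and (3) *Overlap*, $\pi_d(\mathbf X):=\mathbb P\{D=d\mid\mathbf X\}\ge\epsilon>0$.

Let $\mathcal Q$ be the set of quantile functions with values in $[0,1]$. For $\Lambda\in[2,\infty]$, let $\mathcal Q_\Lambda$ consist of its $\Lambda$-Lipschitz members, with $\mathcal Q_\infty=\mathcal Q$. A distribution supported on an interval, with density at least $1/\Lambda$ there, has its quantile function in $\mathcal Q_\Lambda$. A price gap is a jump of $Q$ and requires $\Lambda=\infty$.

### 3.2 Causal Quantities on Distributions

The *causal map* is $\Delta_d=\mathbb E[Q(d)]$, the quantile function of the barycenter under treatment $d$. We fix two treatments and study the *causal effect map* $\Delta=\Delta_{d^1}-\Delta_{d^2}$. Put
$$W=\frac{\mathbf 1_{\{D=d^1\}}}{\pi_{d^1}(\mathbf X)}-\frac{\mathbf 1_{\{D=d^2\}}}{\pi_{d^2}(\mathbf X)},\qquad \kappa=\mathbb E[W^2]\in[4,2/\epsilon].$$
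Then $\mathbb E[W]=0$ and $\Delta=\mathbb E[WQ]$. The full-data inverse propensity weighting (IPW) estimator is $\Delta_{IPW}=N^{-1}\sum_sW_sQ_s$.

**Proposition 1.** *Let $U$ be an independent uniform price in $[0,1]$, and let $R=\mathcal Y(U)$ be the share of orders costing at most $U$. For $0<\tau<1$,*
$$\mathbb P\{R<\tau\mid\mathcal Y\}=Q(\tau).\tag{1}$$
*The scalar potential outcomes $R(d)=\mathcal Y(d)(U)$ satisfy Consistency and Ignorability, and $\Delta_d(\tau)=\mathbb P\{R(d)<\tau\}$. The curve $\tau\mapsto N^{-1}\sum_sW_s\mathbf 1_{\{R_s<\tau\}}$ estimates $\Delta$ with mean squared error at most $\kappa/N$.*

Thus the causal effect map is the difference between two counterfactual distribution functions of an ordinary scalar outcome. Appendix A gives the proof and an example. It also shows that no continuous deterministic summary of finite dimension identifies the map.

### 3.3 Estimators

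A real number can hold unlimited information, so we now count bits.

**Definition 1.** In a *$b$-bit protocol*, the analyst sees all the $(D_s,\mathbf X_s)$ and a random seed independent of the data. For $s=1,\dots,N$, unit $s$ gives an answer $A_s\in\{1,\dots,2^b\}$. Its law may depend on $Q_s$ and on everything the analyst has seen so far. The analyst then outputs a curve $\hat\Delta$.

**Definition 2.** Fix a known law of $(D,\mathbf X)$. The *estimation risk* and the *compression risk* are
$$\mathcal R=\inf\sup\mathbb E\|\hat\Delta-\Delta\|^2,\qquad \mathcal E=\inf\sup\mathbb E\|\hat\Delta-\Delta_{IPW}\|^2 .$$
The infima are over $b$-bit protocols. The suprema are over populations satisfying (1)–(3) of Section 3.1 with all $Q(d)\in\mathcal Q_\Lambda$.

For given regression functions, the DML and IPW estimators differ by a term that the analyst can compute. Hence $\mathcal E$ is also the cost of reproducing the DML estimator.

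Our protocol decodes each answer into a noisy, nearly unbiased curve $\hat Q_s$. Let $\Pi$ be the $L^2$ projection onto the compact convex set $\mathcal K=\epsilon^{-1}(\mathcal Q-\mathcal Q)$. The estimators are
$$\hat\Delta_{IPW}=\Pi\Big(\frac1N\sum_sW_s\hat Q_s\Big),\tag{2}$$
$$\hat\Delta_{DML}=\Pi\Big(\frac1N\sum_s\hat W_s\hat Q_s\Big)+\frac1N\sum_s\big[\hat m_{d^1}(\mathbf X_s)-\hat m_{d^2}(\mathbf X_s)-\hat W_s\hat m_{D_s}(\mathbf X_s)\big].\tag{3}$$
In (3), $\hat W_s$ uses fitted propensities $\hat\pi_d\ge\epsilon$, and $\hat m_d$ estimates $m_d(\mathbf X)=\mathbb E[Q\mid D=d,\mathbf X]$. Both are cross-fitted over a fixed number of folds of comparable size (Chernozhukov et al., 2018). The propensities are fitted from treatments and covariates only.

### 3.4 Theory and Algorithm

Define
$$\ell=\log\min\{\Lambda,\sqrt N\},\qquad T=\frac{\kappa\,\ell^2}{\pi^2(2^b-1)}.$$

**Theorem 1.** *For every $\eta\in(0,1)$ there are constants $C$ and $\ell_0$, depending only on $\eta$ and $\epsilon$, such that the following hold for all $N\ge4$, integers $b\ge1$ and $\Lambda\in[2,\infty]$.*

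1. *$N\mathcal E\le(1+\eta)T+Cb^{-2}$. Estimator (2) achieves this with independent, identically distributed questions.*
2. *$N\mathcal E\ge\kappa/(160b^2)$.*
3. *$N\mathcal E\ge(1-\eta)T$ whenever $\ell\ge\ell_0$.*

*In particular, $N\mathcal E\asymp2^{-b}\ell^2+b^{-2}$, with constants depending only on $\epsilon$.*

**Corollary 1.** *Let $N\to\infty$, with $b$ and $\Lambda$ allowed to depend on $N$.*

1. *If $2^{-b}\ell^2\to\infty$, then $\mathcal R\sim T/N$.*
2. *$\mathcal R=O(1/N)$ if and only if $b-2\log_2\ell$ is bounded below.*
3. *$\mathcal E=o(1/N)$ if and only if $b-2\log_2\ell\to\infty$.*

For unrestricted spending distributions and one yes/no answer per consumer, this gives
$$\mathcal R\sim\mathbb E\Big[\frac1{\pi_{d^1}(\mathbf X)}+\frac1{\pi_{d^2}(\mathbf X)}\Big]\frac{\log^2N}{4\pi^2N}.$$

**Table 1.** The effect of price gaps on the number of bits required.

| | Unrestricted ($\Lambda=\infty$) | Fixed $\Lambda<\infty$ |
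|---|---|---|
| Estimation risk with one bit | $\sim\kappa\log^2N/(4\pi^2N)$ | $O(1/N)$ |
| Root-$N$ estimation | $b\ge2\log_2\log N-O(1)$ | $b\ge1$ |
| No first-order loss | $b-2\log_2\log N\to\infty$ | $b\to\infty$ |

**Remark 1.** For a scalar outcome in $[0,1]$, randomized rounding gives a compression risk of $O(4^{-b}/N)$. For unrestricted distributions, the risk falls exponentially in $b$ only until $b$ is about $2\log_2\log N+2\log_2\log\log N$. After that it falls like $b^{-2}$.

**Theorem 2.** *Suppose that all $Q(d)\in\mathcal Q_\Lambda$ and that $b-2\log_2\ell\to\infty$. Let $\rho_\pi$ and $\rho_m$ be the largest root mean squared errors of the fitted $\hat\pi_d$ and $\hat m_d$ at a fresh $\mathbf X$. If $\rho_\pi+\rho_m=o_P(1)$ and $\rho_\pi\rho_m=o_P(N^{-1/2})$, then $\sqrt N(\hat\Delta_{DML}-\Delta)$ converges weakly in $L^2(0,1)$ to a centered Gaussian element. Its covariance is that of the full-data score*
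$$m_{d^1}(\mathbf X)-m_{d^2}(\mathbf X)+W\{Q-m_D(\mathbf X)\}.$$

The protocol combines two codes. The *spectral code* lays a randomly labeled grid over the quantile levels and asks for the label of the cell containing $R$. The *staircase code* asks for randomly rounded versions of the whole curve.

Dividing the bits or the consumers between these codes would lose accuracy. Instead, we leave most grid cells blank, and a consumer who lands in a blank cell sends the staircase. Almost all *possible answers* then serve the spectral code, while almost all *consumers* serve the staircase code. The projection $\Pi$ controls the noise at frequencies much above $\sqrt N$, which is why $\ell$ stops at $\frac12\log N$.

**Algorithm 1** (Computation of $\hat\Delta_{DML}$)

1. Draw an independent question for each unit as in Lemma 2, with the parameters of Appendix C.1.
2. Each unit reports the label of its cell, or the staircase of Lemma 3 if that cell is blank.
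3. Decode $\hat Q_s$ by (7).
4. For each fold, use the other folds to regress $D$ on $\mathbf X$, and $\hat Q$ on $(D,\mathbf X)$.
5. Return (3).

The codes are constructed in Appendix B, and the remaining proofs are in Appendix C.

## 4 Conclusion

Whole spending distributions are needed to define the causal effect map, but very little of each is needed to estimate it. One bit per consumer costs a logarithmic factor, and slightly more than $2\log_2\log N$ bits cost nothing to first order. The upper bound holds for arbitrary fixed curves, so it also applies to the empirical quantile functions used in practice. It does not remove the bias caused by observing finitely many orders.

Our results are worst-case statements in $L^2$ for bounded amounts, and we report no experiments. The constant multiplying $b^{-2}$ has not been optimized and may matter at realistic sample sizes. Finding its sharp value and treating multivariate outcomes remain open.

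## Appendix A. Causal Quantities on Distributions

**Example 1.** Let $U$ be uniform on $[0,200]$. Consumer A always spends 50. Consumer B spends 30 on four fifths of the orders and 130 on the rest, and so also averages 50. For A, $R$ equals $0$ or $1$ with probabilities $0.25$ and $0.75$. For B, it equals $0$, $0.8$ or $1$ with probabilities $0.15$, $0.5$ and $0.35$. The atom at $0.8$ records the position and size of B's price gap.

*Proof of Proposition 1.* We have $\mathcal Y(u)<\tau$ if and only if $u<Q(\tau)$, which gives (1). Taking expectations gives the formula for $\Delta_d$. Consistency and Ignorability carry over because $U$ is independent of all other variables. The stated estimator averages independent curves with mean $\Delta$ and second moment at most $\kappa$. ∎

For $k\ge1$, let $\beta_i(\tau)$ be the distance from $\tau$ to the complement of $((i-1)/k,i/k)$. These tent functions are orthogonal, with $\|\beta_i\|^2=1/(12k^3)$. For $\zeta\in[-1,1]^k$,
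$$q^\zeta(\tau)=\tau+\sum_{i=1}^k\zeta_i\beta_i(\tau)\tag{4}$$
belongs to $\mathcal Q_2$. By the Borsuk–Ulam theorem, any continuous map $\mathcal Q\to\mathbb R^{k-1}$ agrees at $q^\zeta$ and $q^{-\zeta}$ for some unit vector $\zeta$. Such a summary cannot distinguish a treatment that turns $q^\zeta$ into $q^{-\zeta}$ from one that does nothing.

## Appendix B. Codes

Throughout the proofs, $C$ denotes constants depending only on $\eta$ and $\epsilon$. Let $e_j(\tau)=e^{2\pi\mathrm ij\tau}$, and let $P_J$ project onto the frequencies $|j|\le J$. Let $G_n$ average a function over each of $n$ equal subintervals. Write $\operatorname{sinc}x=(\sin x)/x$.

By (1), each $q\in\mathcal Q$ is a mixture of step functions, $q=\mathbb E[\mathbf 1_{(R,1)}]$. Hence, for $j\ne0$,
$$\langle q,e_j\rangle=\frac{z_j-1}{2\pi\mathrm ij},\quad z_j=\mathbb E[e^{-2\pi\mathrm ijR}],\qquad\text{and}\qquad\|q-P_Jq\|^2\le\frac1J.\tag{5}$$

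We use three standard facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ (Vershynin, 2018, Sections 2.5–2.6). Centering increases it by at most a constant factor. Independent centered variables satisfy $\|\sum_i Y_i\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$. Any $n\ge2$ variables satisfy $\mathbb E\max_i|Y_i|\le C\sqrt{\log n}\max_i\|Y_i\|_{\psi_2}$.

**Lemma 1** (Reporting a cell). *Let $M\ge2$ and $p\in(0,1]$. Give $L$ cells independent labels $Z_l$, each blank with probability $1-p$ and otherwise uniform on $\{1,\dots,M\}$. A unit in cell $k$ reports $Z_k$, and the analyst computes*
$$V_l=\mathbf 1_{\{Z_k\text{ not blank}\}}\frac{\mathbf 1_{\{Z_l=Z_k\}}-p/M}{p(1-p/M)}.$$
*Then $|V_l|\le1/p$, $\mathbb EV_l=\mathbf 1_{\{l=k\}}$ and $\mathbb EV_k^2=1/p$. For $l\ne k$, $\mathbb EV_l^2\le1/(M-1)$. Given $Z_k$, the variable $V_k$ is constant and the other $V_l$ are independent and centered.*

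*Proof.* If $Z_k$ is blank, all the $V_l$ vanish. Otherwise $V_k=1/p$, and the indicators for $l\ne k$ are independent Bernoulli$(p/M)$ variables. In that case $V_l$ equals $1/p$ or $-1/(M-p)$ and has variance $1/\{p(M-p)\}$. Multiplying by $p$ gives its unconditional second moment. ∎

**Lemma 2** (Spectral code). *Let $M,J\ge2$ be integers and $p\in(0,1]$. There is a random question whose answer is blank with probability $1-p$ for every $q\in\mathcal Q$, and otherwise lies in $\{1,\dots,M\}$. It has a decoding $\tilde q$, a real trigonometric polynomial of degree at most $J^2$, with $\mathbb E\tilde q=P_{J^2}q$. Put*
$$\xi=P_J(\tilde q-q),\qquad \xi^{hi}=(P_{J^2}-P_J)(\tilde q-q),\qquad B=\frac{(1+\eta)\log^2J+C}{\pi^2(M-1)}.$$

*(a) $\mathbb E\|\xi\|^2\le B+C/p$, and $\mathbb E\|(I-P_{J_0})\xi\|^2\le B+C/(p\sqrt{J_0})$ for every integer $J_0\ge1$.*

*(b) For each $t\in[0,1]$, $\big\|\int_t^1\xi^{hi}\big\|_{\psi_2}\le C\log J/(pJ)$.*

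*(c) For $\Lambda<\infty$ there is a second decoding $\tilde q^*$ with $P_J\tilde q^*=P_J\tilde q$. For $q\in\mathcal Q_\Lambda$, it satisfies $\mathbb E\tilde q^*=q$ and $\mathbb E\|(I-P_J)(\tilde q^*-q)\|^2\le C\Lambda/(pJ)$.*

*Proof.* Fix $\delta>0$, small in terms of $\eta$. For an integer $\Gamma\ge2$ and $j\ne0$, define
$$\mathcal L_j=\{L\in\mathbb N:|j|/\Gamma\le L\le\Gamma|j|\},\qquad s_j=\sum_{L\in\mathcal L_j}\frac{\operatorname{sinc}^2(\pi j/L)}{L^2}>0.$$
By Riemann sums, $|j|s_j\to\pi^{-2}\int_{1/\Gamma}^\Gamma\sin^2(\pi/y)\,dy$ as $|j|\to\infty$. As $\Gamma\to\infty$, this limit tends to $\pi^{-1}\int_0^\infty\operatorname{sinc}^2x\,dx=1/2$. We can therefore fix $\Gamma$ so that
$$1/s_j\le(2+\delta)|j|+C\quad\text{for all }j\ne0.\tag{6}$$

**Questions.** Each question places the unit in a cell, which it reports as in Lemma 1 with fresh labels. Let $H(n)=\sum_{L\le n}1/L$. There are four types.

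- A *grid question* with $L$ cells has probability
$$\alpha_L=(1-5\delta)\frac{\mathbf 1_{\{L\le\Gamma J\}}}{L\,H(\Gamma J)}+\delta\frac{\mathbf 1_{\{L\le\Gamma J^2\}}}{L\,H(\Gamma J^2)}+\frac{\delta}{3L^{3/2}}.$$
The analyst draws a uniform shift $S$ and sets $x_l=S+l/L$ on the circle $\mathbb R/\mathbb Z$. The unit draws $R$ and selects the nearest $x_l$.
- The *sign question* of index $i\ge0$ has probability $\delta2^{-i/2}/4$.
- The *range question* has probability $\delta$.
- The *mean question* takes the remaining probability, which is at least $\delta$. The unit selects the first of two cells with probability $\int q$.

The sign and range questions are specified in the proof of (c). Outside that setting, the unit answers them with a fixed cell.

**Decoding.** Estimate $\langle q,e_0\rangle$ by $V_1$ divided by the probability of the mean question if that question is asked, and by zero otherwise. This is unbiased, with second moment at most $1/(\delta p)$.

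For $0<|j|\le J^2$, if a grid question with $L\in\mathcal L_j$ is asked, put
$$\tilde z_j=a_{jL}\sum_lV_le^{-2\pi\mathrm ijx_l},\qquad a_{jL}=\frac{\operatorname{sinc}(\pi j/L)}{\alpha_LL^2s_j}.$$
Otherwise put $\tilde z_j=0$. The $j$th coefficient of $\tilde q$ is $(\tilde z_j-1)/(2\pi\mathrm ij)$.

Given $R$ and $L$, the selected grid point is $R$ plus a uniform error on $[-1/(2L),1/(2L)]$. The sum over $l$ thus has mean $z_j\operatorname{sinc}(\pi j/L)$ given $L$. By the definition of $s_j$, we get $\mathbb E\tilde z_j=z_j$, so $\mathbb E\tilde q=P_{J^2}q$.

**Proof of (a).** Lemma 1 gives $\mathbb E[V_lV_{l'}]=0$ for $l\ne l'$, conditionally on the grid and the selected cell. For $0<|j|\le J$, it follows that
$$\begin{aligned}\mathbb E|\tilde z_j|^2&\le\sum_{L\in\mathcal L_j}\alpha_La_{jL}^2\Big(\frac L{M-1}+\frac1p\Big)
\le\frac1{s_j}\max_{L\in\mathcal L_j}\Big(\frac1{(M-1)L\alpha_L}+\frac1{pL^2\alpha_L}\Big)\\
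&\le\frac1{s_j}\Big(\frac{H(\Gamma J)}{(1-5\delta)(M-1)}+\frac C{p\sqrt{|j|}}\Big).\end{aligned}$$
The last step uses the first and third summands of $\alpha_L$. Divide by $4\pi^2j^2$ and apply (6). The first terms sum to at most
$$\frac{\log J+C}{(1-5\delta)(M-1)}\cdot\frac{(2+\delta)\log J+C}{2\pi^2},$$
which is at most $B$ for small $\delta$. The second terms are at most $C/(p|j|^{3/2})$. Summing these over all $j\neq0$, or over $|j|>J_0$, gives the two bounds.

**Proof of (b).** The variable $\int_t^1\xi^{hi}$ is the centered version of $F(t)-F(0)$, where
$$F(t)=\sum_{J<|j|\le J^2}\frac{\tilde z_je_j(t)}{(2\pi j)^2}.$$
This vanishes unless a grid question with $J/\Gamma\le L\le\Gamma J^2$ is asked. In that case $F(t)=\sum_lV_l\,g_L(t-x_l)$, where $g_L=\sum_ja_{jL}e_j/(2\pi j)^2$ and $j$ runs over the indices above with $L/\Gamma\le|j|\le\Gamma L$.

The second summand of $\alpha_L$ and (6) give $|a_{jL}|\le C\log J$. Each residue class modulo $L$ contains at most $2\Gamma+1$ of the indices. The discrete Parseval identity and Cauchy–Schwarz yield
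$$\sum_lg_L(t-x_l)^2\le L(2\Gamma+1)\sum_j\frac{a_{jL}^2}{(2\pi j)^4}\le\frac{C\log^2J}{L^2}\le\frac{C\log^2J}{J^2}.$$
Condition on $L$, $S$, $R$ and the reported label. One summand of $F(t)$ is constant, the others are independent and centered, and $|V_l|\le1/p$. The conditional $\psi_2$ norm is therefore at most $C\log J/(pJ)$. The same bound holds unconditionally, and (b) follows by centering.

**Proof of (c).** Integration by parts gives
$$(I-P_J)q=\sum_{i\ge0}v_i-\Big(\int q'\Big)\sum_{|j|>J}\frac{e_j}{2\pi\mathrm ij},\qquad v_i=\sum_{2^iJ<|j|\le2^{i+1}J}\frac{\langle q',e_j\rangle}{2\pi\mathrm ij}e_j .$$
The range question estimates $\int q'\in[0,1]$ in the same way as the mean question estimates $\int q$. It contributes at most $C/(pJ)$ to the mean squared error.

Since $\|q'\|^2\le\Lambda$, we have $\|v_i\|\le r_i:=\sqrt\Lambda/(2^iJ)$. The vector $v_i$ lies in a real space of dimension $2^{i+1}J$. In sign question $i$, the analyst draws a standard Gaussian vector $g$ in this space. The unit independently draws a unit vector $u$ with mean $v_i/r_i$ and selects cell $+$ or $-$ according to the sign of $\langle g,u\rangle$.

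We have $\mathbb E[g\operatorname{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,v_i/r_i$, so $r_i\sqrt{\pi/2}\,(V_+-V_-)g$ has mean $v_i$. Divide it by the probability of the question, and use zero when the question is not asked. The result is unbiased for $v_i$, with second moment at most
$$C\,2^{i/2}r_i^2\,2^iJ/p=C\,2^{-i/2}\Lambda/(pJ).$$
The blocks are orthogonal, so these bounds can be summed. Adding the estimates to $P_J\tilde q$ defines $\tilde q^*$. ∎

**Lemma 3** (Staircase code). *There is an absolute constant $C_0$ with the following property. For each power of two $m\ge2$, there is a randomized code on $\mathcal Q$ with at most $2^{C_0m}$ answers. With $n=m^{11}$, its decoding $\check q$ lies in the range of $G_n$ and satisfies*
$$\mathbb E\check q=G_nq,\qquad\mathbb E\|\check q-G_nq\|^2\le13/m^2.$$

*Proof.* For $0\le i\le5\log_2m$, put $n_i=4^im$ and $k_i=\lceil2^{-i}m\rceil$. The unit draws $U'$ uniformly on $[0,1)$ and sends all the functions
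$$f_i=\lfloor k_iG_{n_i}q+U'\rfloor/k_i.$$
Each $f_i$ is nondecreasing on $n_i$ cells, takes values in $\{0,1/k_i,\dots,1\}$, and has mean $G_{n_i}q$. It has at most $\binom{n_i+k_i}{k_i}\le(2e\,8^i)^{k_i}$ possible values. The total number of bits is at most a constant times $\sum_i(2^{-i}m+1)(i+1)=O(m)$.

Set $\check q=f_0+\sum_{i\ge1}(I-G_{n_{i-1}})f_i$. Its mean telescopes to $G_nq$, and its summands lie in orthogonal subspaces. The first has mean squared error at most $1/m^2$.

For $i\ge1$, consider a cell boundary where $G_{n_i}q$ jumps by $\gamma$. The jump of $k_if_i$ is $\lfloor k_i\gamma\rfloor$ or $\lceil k_i\gamma\rceil$, with mean $k_i\gamma$. The jump of the error $f_i-G_{n_i}q$ thus has second moment at most $\gamma/k_i$. On a block of four cells, the error differs from its block average by at most the sum of the absolute values of its three interior jumps. The jumps $\gamma$ sum to at most one, so
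$$\mathbb E\|(I-G_{n_{i-1}})(f_i-G_{n_i}q)\|^2\le\frac4{n_i}\cdot\frac3{k_i}\le\frac{12\cdot2^{-i}}{m^2}.$$
Summing over $i$ completes the proof. ∎

## Appendix C. Missing Proofs

### C.1 Proof of Theorem 1, Assertion 1

We prove a statement about fixed data. For any $q_1,\dots,q_N\in\mathcal Q_\Lambda$ and weights $|w_s|\le1/\epsilon$, put $\bar q=N^{-1}\sum_sw_sq_s\in\mathcal K$. We construct independent decodings $\hat q_s$ such that
$$N\,\mathbb E\Big\|\Pi\Big(\frac1N\sum_sw_s\hat q_s\Big)-\bar q\Big\|^2\le(1+\eta)\Big(\frac1N\sum_sw_s^2\Big)\frac{\ell^2}{\pi^2(2^b-1)}+\frac C{b^2}.\tag{$*$}$$
Conditioning on the data and taking $w_s=W_s$ then proves the assertion. Since $\eta$ is arbitrary, it suffices to obtain a fixed power of $1+\eta$ in place of $1+\eta$.

**The combined code.** Set $J=\lceil b^8e^\ell(1+\ell)^2\rceil$, and let $b_0$ be large in terms of $\eta$.

For $b\ge b_0$, take the largest power of two $m$ with $C_0m\le b/2$. Then $m\asymp b$ and $n=m^{11}\ge b^{10}$. Write $G=G_n$. Use Lemma 2 with $p=b^{-2}$ and $M=2^b-\lfloor2^{b/2}\rfloor$. A unit whose label is blank sends the code of Lemma 3, drawn with independent randomness. There are at most $2^b$ answers in total. Decode
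$$\hat q=\frac{\mathbf 1_{\{\text{blank}\}}}{1-p}\,\check q+(I-G)\tilde q.\tag{7}$$
For $b<b_0$, take $p=1$, $M=2^b$ and $G=0$, and omit the first term. In both cases, replace $\tilde q$ by $\tilde q^*$ if $\Lambda\le\sqrt N$.

**Low frequencies.** Let $\xi^{lo}$ be the first term of (7), minus $Gq$, plus $(I-G)\xi$. It is centered. For $b<b_0$, Lemma 2(a) gives $\mathbb E\|\xi^{lo}\|^2\le B+Cb^{-2}$.

For $b\ge b_0$, the first term of (7) lies in the range of $G$ and has variance at most $(13m^{-2}+p)/(1-p)\le Cb^{-2}$. The Poincaré inequality on each cell gives $\|(I-G)f\|\le\|f'\|/(\pi n)$. Applying it to $f=P_{J_0}\xi$ with $J_0=b^8$, we get
$$\|(I-G)\xi\|\le\|(I-P_{J_0})\xi\|+2b^{-2}\|\xi\|.$$
By Lemma 2(a), the mean square of the left side is at most
$$(1+\eta)(B+Cb^{-2})+4(1+\eta^{-1})b^{-4}(B+Cb^2)\le(1+\eta)^2B+Cb^{-2}.$$
We also have $M-1\ge(2^b-1)/(1+\eta)$ and $\log^2J\le(1+\eta)\ell^2+C(1+\log^2b)$. Hence, for every $b$,
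$$\mathbb E\|\xi^{lo}\|^2\le(1+\eta)^5\frac{\ell^2}{\pi^2(2^b-1)}+\frac C{b^2}.\tag{8}$$

**The case $\Lambda\le\sqrt N$.** The error $\hat q-q$ is centered. By Lemma 2(c), it differs from $\xi^{lo}$ by a term of mean square at most $C\Lambda/(pJ)\le Cb^{-2}$. Its second moment therefore obeys (8) with one more factor $1+\eta$. Independence across units and the fact that $\Pi$ is nonexpansive give $(*)$.

**The case $\Lambda>\sqrt N$.** Now $e^\ell=\sqrt N$, and
$$\hat q-q=\xi^{lo}-(I-G)(I-P_{J^2})q+(I-G)\xi^{hi}.$$
Let $u$ be the weighted average over units of the first two terms, and $v$ that of the third. By (5), the squared bias of $u$ is at most $\epsilon^{-2}J^{-2}\le C/(Nb^2)$. Together with (8), this bounds $N\mathbb E\|u\|^2$ as required in $(*)$.

Write $y=\Pi(\bar q+u+v)-\bar q$. The projection inequality gives $\|y\|^2\le\langle u+v,y\rangle$, and hence
$$\|y\|^2\le\|u\|^2+2\langle v,y\rangle.$$
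Put $\Xi(t)=N^{-1}\sum_sw_s\int_t^1\xi_s^{hi}$. We have $y\in\mathcal K-\mathcal K$ and $G\mathcal Q\subset\mathcal Q$, and members of $\mathcal Q$ are mixtures of the functions $\mathbf 1_{(t,1)}$. Therefore $|\langle v,y\rangle|\le8\epsilon^{-1}\sup_t|\Xi(t)|$.

The function $\Xi$ is a trigonometric polynomial of degree at most $J^2$. Bernstein's inequality $\|\Xi'\|_\infty\le2\pi J^2\|\Xi\|_\infty$ bounds $\|\Xi\|_\infty$ by twice the maximum of $|\Xi|$ over $8J^2$ equally spaced points. Lemma 2(b) and independence give
$$\mathbb E\sup_t|\Xi(t)|\le\frac{C\log^{3/2}J}{pJ\sqrt N}\le\frac C{Nb^2}.$$
The last step uses $p\ge b^{-2}$, $J\ge b^8\sqrt N(1+\ell)^2$ and $\log J\le Cb(1+\ell)$. This proves $(*)$. ∎

### C.2 Proof of Theorem 1, Assertion 2

Take $k=2b$ in (4). Let every potential outcome of unit $s$ be $q^{\zeta_s}$, where $\zeta_s$ is uniform on $\{-1,1\}^k$ and independent of $(D_s,\mathbf X_s)$. Let $\mathcal F_s$ be generated by all treatments and covariates, the seed, and the first $s$ answers.

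Given $\mathcal F_0$, the likelihood of the answers is a product whose $s$th factor involves $\zeta_s$ and no other sign vector. Thus the $\zeta_s$ are independent given $\mathcal F_N$, and $\zeta_s$ has the same law given $\mathcal F_N$ as given $\mathcal F_s$. The posterior mean minimizes squared error, so
$$\mathbb E\|\hat\Delta-\Delta_{IPW}\|^2\ge\frac1{12k^3N^2}\sum_s\mathbb E\Big[W_s^2\sum_{i=1}^k\big(1-\mathbb E[\zeta_{si}\mid\mathcal F_s]^2\big)\Big].$$
Condition on $\mathcal F_{s-1}$, which fixes $W_s$, and let $\mathrm I$ denote mutual information under this conditioning. Pinsker's inequality and the independence of the coordinates of $\zeta_s$ give
$$\sum_i\mathbb E\big[\mathbb E[\zeta_{si}\mid\mathcal F_s]^2\,\big|\,\mathcal F_{s-1}\big]\le2\sum_i\mathrm I(\zeta_{si};A_s)\le2\,\mathrm I(\zeta_s;A_s)\le2b\log2.$$
Consequently $N\mathcal E\ge2b(1-\log2)\kappa/(96b^3)\ge\kappa/(160b^2)$. ∎

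### C.3 Proof of Theorem 1, Assertion 3

If $2^b>\ell^3$, then $T\le C2^{-b/3}$, and for large $\ell$ the claim follows from Assertion 2. We may thus assume $2^b\le\ell^3$, so that $T\ge\kappa/(\pi^2\ell)$. Fix $\delta=\eta/12$.

**The consumers.** Put $h=e^{-\ell}$. For $x\in[0,1]$, take a uniform point of $[x-h,x+h]$ and reflect it into $[0,1]$ at the endpoints. Let $q_x$ be its distribution function. It is $1/h$-Lipschitz, so $q_x\in\mathcal Q_\Lambda$. Read as a quantile function, it describes a consumer who moves from cheap to expensive orders near the level $x$.

Let $\phi_j(\tau)=\sqrt2\cos(\pi j\tau)$ and $\psi_j(\tau)=\sqrt2\sin(\pi j\tau)$. Each $\phi_j$ is invariant under both reflections, so integration by parts gives
$$\langle q_x-\mathrm{id},\psi_j\rangle=\lambda_j\phi_j(x),\qquad\lambda_j=\frac{\operatorname{sinc}(\pi jh)}{\pi j}.$$
We use the indices $\mathcal J=\{j:e^{\delta\ell}<j\le e^{(1-\delta)\ell}\}$. For these, $\lambda_j>0$ and $\sum_{j\in\mathcal J}\lambda_j=(1-2\delta+o(1))\ell/\pi$ as $\ell\to\infty$.

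**The populations.** Choose a $C^1$ function $\chi$ with $0\le\chi'\le1$, $|\chi|\le\delta\epsilon/2$, and $\chi(y)=y$ for $|y|\le\delta\epsilon/4$. Define
$$f_\theta=\sum_{j\in\mathcal J}\theta_j\phi_j,\qquad g_\theta=\chi(f_\theta)-\int_0^1\chi(f_\theta).$$
Given $\mathbf X$, draw the potential outcomes $q_x$ independently of $D$. Let $x$ have density $1+g_\theta/\pi_{d^1}(\mathbf X)$ under $d^1$, density $1-g_\theta/\pi_{d^2}(\mathbf X)$ under $d^2$, and density one under other treatments. Given $(D,\mathbf X)$, the realized $x$ then has density $1+Wg_\theta\in[1-\delta,1+\delta]$. Since $\mathbb EW=0$,
$$\langle\Delta,\psi_j\rangle=\kappa\lambda_j\langle g_\theta,\phi_j\rangle.\tag{9}$$

**The prior.** Let the $\theta_j$ be independent with density $t^{-1}\cos^2(\pi\theta_j/(2t))$ on $[-t,t]$, where $t^2=e^\ell/N$. This density has Fisher information $\pi^2/t^2$, so the total over $\mathcal J$ is at most $\pi^2Ne^{-\delta\ell}$. From now on, expectations include the prior.

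Since $e^{2\ell}\le N$, we have $\|f_\theta(x)\|_{\psi_2}^2\le C|\mathcal J|t^2\le CN^{-\delta/2}$ for every $x$. The sub-Gaussian tail bound gives
$$\mathbb E\|g_\theta-f_\theta\|^2\le\int_0^1\mathbb E\big[f_\theta^2\mathbf 1_{\{|f_\theta|>\delta\epsilon/4\}}\big]\le CN^{-2}.\tag{10}$$

**The information in one answer.** Condition on $\mathcal F_{s-1}$, defined as in C.2. Let $K_a(x)$ be the probability that a unit with outcome $q_x$ answers $a$, and put $\bar K_a=\int K_a$. Discard answers with $\bar K_a=0$. The probability $P_\theta(a)$ of answer $a$ is at least $(1-\delta)\bar K_a$, and
$$\partial_jP_\theta(a)=W_s\int(K_a-\bar K_a)\chi'(f_\theta)\phi_j.$$
Bessel's inequality and $0\le K_a\le1$ give $\sum_j(\partial_jP_\theta(a))^2\le W_s^2\bar K_a(1-\bar K_a)$. Therefore
$$\sum_j\sum_a\frac{(\partial_jP_\theta(a))^2}{P_\theta(a)}\le\frac{W_s^2(2^b-1)}{1-\delta}.$$
The conditional scores of successive answers are martingale differences. If $I_j(\theta)$ denotes the Fisher information about $\theta_j$ in all that the analyst sees, it follows that
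$$\sum_jI_j(\theta)\le N\kappa(2^b-1)/(1-\delta).$$

**The risk.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a model on a finite set with positive $C^1$ probabilities, and a $C^1$ prior density on an interval that vanishes at the endpoints. The Bayes squared error is at least the reciprocal of the sum of the average Fisher information and the information of the prior.

Apply this to $\hat\theta_j=\langle\hat\Delta,\psi_j\rangle/(\kappa\lambda_j)$, conditionally on $\mathcal F_0$ and the other coordinates of $\theta$. Jensen's inequality then gives $\mathbb E(\hat\theta_j-\theta_j)^2\ge(\mathbb EI_j+\pi^2/t^2)^{-1}$. By Cauchy–Schwarz, for large $\ell$,
$$N\sum_j\kappa^2\lambda_j^2\,\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac{\kappa^2(\sum_j\lambda_j)^2}{\kappa(2^b-1)/(1-\delta)+\pi^2e^{-\delta\ell}}\ge(1-6\delta)T.\tag{11}$$

Let $\Psi$ project onto the span of $\{\psi_j:j\in\mathcal J\}$. Each $q\in\mathcal Q$ is a mixture of step functions, so $|\langle q,\psi_j\rangle|\le2\sqrt2/(\pi j)$. Thus
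$$N\,\mathbb E\|\Psi(\Delta_{IPW}-\Delta)\|^2\le\kappa\sup_{q\in\mathcal Q}\|\Psi q\|^2\le Ce^{-\delta\ell}.$$
Combining this with (9)–(11) by the triangle inequality gives
$$\big(N\,\mathbb E\|\hat\Delta-\Delta_{IPW}\|^2\big)^{1/2}\ge\sqrt{(1-6\delta)T}-CN^{-1/2}-Ce^{-\delta\ell/2}.$$
Since $T\ge\kappa/(\pi^2\ell)$ and $N^{-1/2}\le e^{-\ell}$, the right side is at least $\sqrt{(1-\eta)T}$ for large $\ell$. The worst-case risk is at least the Bayes risk, which proves Assertion 3.

For the last statement of the theorem, take $\eta=1/2$ and note that $2^{-b}\ell^2\le Cb^{-2}$ when $\ell<\ell_0$. ∎

### C.4 Proof of Corollary 1

Every population satisfies $\mathbb E\|\Delta_{IPW}-\Delta\|^2\le\kappa/N$. The triangle inequality gives $|\sqrt{N\mathcal R}-\sqrt{N\mathcal E}|\le\sqrt\kappa$. Assertion 1 follows from Theorem 1 on letting $\eta\downarrow0$, since $T\to\infty$ forces $\ell\to\infty$. The other two follow from $N\mathcal E\asymp2^{-b}\ell^2+b^{-2}$ and $\ell\ge\log2$. ∎

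### C.5 Proof of Theorem 2

Let $\Delta^\circ$ be (3) with $Q_s$ in place of $\hat Q_s$ and with the same fitted functions. The projection then has no effect. The weights $\hat W_s$ are bounded by $1/\epsilon$ and do not depend on the questions or answers. Conditioning on the data in $(*)$ gives
$$N\,\mathbb E\|\hat\Delta_{DML}-\Delta^\circ\|^2\le C(2^{-b}\ell^2+b^{-2})\to0.$$

It remains to apply the usual cross-fitting argument to $\Delta^\circ$. For treatment $d$, the fitted score minus the true score is
$$\Big(1-\frac{\mathbf 1_{\{D=d\}}}{\hat\pi_d}\Big)(\hat m_d-m_d)+\mathbf 1_{\{D=d\}}\Big(\frac1{\hat\pi_d}-\frac1{\pi_d}\Big)(Q-m_d).$$
The questions are independent across units, so each fold is independent of the functions fitted outside it. Given those functions, this difference has a mean of norm at most $\rho_\pi\rho_m/\epsilon$ and a second moment of at most $C(\rho_\pi^2+\rho_m^2)$. Its average over each fold is therefore $o_P(N^{-1/2})$.

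Hence $\hat\Delta_{DML}$ equals the average of the true scores plus $o_P(N^{-1/2})$. These scores are bounded, independent and identically distributed, with mean $\Delta$. The central limit theorem in $L^2(0,1)$ completes the proof. ∎
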